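# ROLLOUT GROUPS OVER MANY OUTCOMES: A THREE-HALVES LAW FOR LABEL-SYMMETRIC RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With two outcomes, coefficient rules on $G$ rollouts that are reused affinely across reward weights have minimax optimum loss $\Theta(G^{-2})$. We determine how this loss depends on the number $K$ of outcomes, for smooth strongly concave targets on the whole simplex. For general targets the rate is $\min\{K,G\}/G^2$. For targets and rules that ignore outcome names it is $\min\{K,\sqrt G\}/G^2$, so $O(\delta^{-2/3})$ rollouts give loss $\delta$ however many answers there are. The upper bounds hold for all $K$ and $G$. The lower bounds match up to universal constants when $\log\log(2G)\le K\le e^{\sqrt G}$, and up to $K$-dependent constants for each fixed $K$. For all $K$ and $G$, the same rates govern the squared error of the best representable field, up to logarithms in the symmetric case. This is a dimension-free Jackson theorem for gradients of symmetric functions, with exponent $3/4$.

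## 1 INTRODUCTION

An open-ended prompt can have far more answers than a group has rollouts. We ask: *how large must a group be to serve a smooth objective over $K$ outcomes, and what changes if the names of the outcomes are irrelevant?*

Four rollouts show why there are two questions. They can produce $\binom{K+3}{4}$ count vectors. Once names are erased, only five patterns remain: $4$, $3+1$, $2+2$, $2+1+1$ and $1+1+1+1$. A rule that rewards diversity through counts therefore has few parameters. Its target is also simpler, because it depends only on the sorted probabilities. The loss is set by the balance between these two reductions.

Anonymous (2026) shows that groups of size $G$ represent exactly the polynomial fields of degree at most $G-1$. That paper studies count rules for general $K$, but its $\Theta(G^{-2})$ optimum-loss theorem is binary. We extend the loss theorem to $K$ outcomes (Section 3) and then show that the entire gradient field can be matched at essentially the same rates (Section 4). Table 1 gives the answer.

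**Table 1: Orders of loss and rollout budget.** Theorem 1 specifies the range of the lower bounds.

| Setting | Optimum loss | Rollouts for loss $\delta$ |
|---|---|---|
| Binary (Anonymous, 2026) | $G^{-2}$ | $\delta^{-1/2}$ |
| General | $\min\{K,G\}/G^2$ | $\min\{\sqrt{K/\delta},\ \delta^{-1}\}$ |
| Label-symmetric | $\min\{K,\sqrt G\}/G^2$ | $\min\{\sqrt{K/\delta},\ \delta^{-2/3}\}$ |

## 2 REUSED RULES OVER $K$ OUTCOMES

Let $K,G\ge2$. Write $\Delta=\Delta_K$ for the simplex, $\bar p$ for its center, and $H=\{v:\sum_ov_o=0\}$. Norms are Euclidean and gradients lie in $H$. The decreasing rearrangement of $p$ is $p^\downarrow$. The letters $c,C$ denote positive universal constants that may change between lines.

Consider iid on-policy rollouts with outcome-measurable, stop-gradient coefficients that have no direct policy input. By Theorem 1 of Anonymous (2026), the achievable expected updates are exactly $\sum_oq_o(p)\nabla_\theta p_o$ with $q$ polynomial of degree at most $G-1$. After removing common baselines, a *representable field* is a polynomial map $f:\Delta\to H$ of degree at most $G-1$.

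The targets and reward weights are

$$
\mathcal J_K=\{J\in C^2(\Delta):J(\bar p)=0,\ \nabla J(\bar p)=0,\ \tfrac12I\preceq-\nabla^2J\preceq\tfrac32I\},
$$

$$
J_\lambda(p)=J(p)+\langle\lambda,p\rangle,\qquad \lambda\in\Lambda=\{\lambda\in H:\|\lambda\|\le\tfrac32\}.
$$

Under *affine reuse*, the designer knows $J$ and fixes rules $A^{(0)},\dots,A^{(K)}$ before $\lambda$ is chosen. The rule used is $A^{(0)}+\sum_o\lambda_oA^{(o)}$. When these rules have objectives, the surrogate is

$$
\Phi_\lambda(p)=\Phi_0(p)+\langle\lambda,T(p)\rangle,
$$

where $\Phi_0$ and $T:\Delta\to H$ are polynomials of degree at most $G$. Every such pair is realizable. We require *positive response*: $\langle v,DT(p)v\rangle>0$ for $p\in\Delta$ and $0\ne v\in H$. Define

$$
\mathcal R_{K,G}=\sup_{J\in\mathcal J_K}\ \inf_{\Phi_0,T}\ \sup_{\lambda\in\Lambda}\ \min_{y\in\arg\max_\Delta\Phi_\lambda}\Big[\max_\Delta J_\lambda-J_\lambda(y)\Big].
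$$

At $K=2$ this is the risk of Anonymous (2026, Section 6), apart from a rescaling and the width of the weight range.

The *label-symmetric* risk $\mathcal R^{\rm sym}_{K,G}$ restricts $J$ and $\Phi_0$ to be invariant under permutations of the outcomes, and $T$ to be equivariant. These surrogates come from rules that are unchanged when outcomes and weights are relabeled together. The inverse-count and set-marginal rules of Anonymous (2026) have this symmetry.

## 3 HOW DOES THE LOSS GROW WITH THE NUMBER OF OUTCOMES?

**Theorem 1 (Optimum loss).** *For all $K,G\ge2$,*

$$
\mathcal R_{K,G}\le C\,\frac{\min\{K,G\}}{G^2},\qquad
\mathcal R^{\rm sym}_{K,G}\le C\,\frac{\min\{K,\sqrt G\}}{G^2}.
$$

*These bounds are attained with $T(p)=p-\bar p$ and hold at every global maximizer of the surrogate.*

*If $K\ge\log\log(2G)$, the first bound is tight up to a universal constant. If also $K\le e^{\sqrt G}$, so is the second. For each fixed $K$, both risks are at least $c_KG^{-2}$.*

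The exponent $3/2$ comes from interactions between outcomes. An additive target $\sum_o\varphi(p_o)$ with $|\varphi''|\le C$ has loss $O(G^{-2})$ for every $K$, by Equation 1 below.

**Proof idea.** The number of count patterns acts as the size of a codebook. For large $K$ there are $e^{\Theta(\sqrt G)}$ patterns, and that many codewords cover the sorted simplex to squared distance $O(G^{-3/2})$. We interpolate $J$ at such a codebook and subtract a polynomial penalty elsewhere. Conversely, a slightly finer packing carries more independent perturbations of the optimum than the surrogate family can follow. Appendices B and D give the two directions.

## 4 CAN THE WHOLE FIELD BE MATCHED?

The symmetric surrogate just described can have poor local maxima. We therefore also consider

$$
\mathcal E_{K,G}=\sup_{J\in\mathcal J_K}\ \inf_{f\text{ representable}}\ \max_{p\in\Delta}\|f(p)-\nabla J(p)\|^2 .
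$$

Here $f$ need not have an objective. Define $\mathcal E^{\rm sym}_{K,G}$ by restricting only $J$ to be symmetric. Averaging over permutations makes $f$ equivariant without increasing its error.

**Theorem 2 (Field error).** *For all $K,G\ge2$,*

$$
c\,\frac{\min\{K,G\}}{G^2}\le\mathcal E_{K,G}\le C\,\frac{\min\{K,G\}}{G^2},
$$

$$
c\,\frac{\min\{K,\sqrt G\}}{G^2}\le\mathcal E^{\rm sym}_{K,G}\le C\,\frac{\min\{K,\sqrt G\log^8(2G)\}}{G^2}.
$$

**Proof idea.** Polynomials of degree $O(G)$ can emulate a reading of all probabilities with noise about $1/G$. On a subset of mass $a$, the noise falls to about $\sqrt a/G$. Finer readings on smaller random subsets correct the blur of the coarse reading, and together they determine $p^\downarrow$ to within about $G^{-3/4}$. Appendix C gives the construction.

**Corollary 1 (Every first-order optimum).** *For each symmetric $J\in\mathcal J_K$ there is an equivariant representable field $f$ with the following property. For every $\lambda$, every $y\in\Delta$ satisfying $\langle f(y)+\lambda,z-y\rangle\le0$ for all $z\in\Delta$ has loss at most $CG^{-3/2}\log^8(2G)$.*

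*Proof.* Let $\varepsilon$ be the uniform error of $f$. As in Lemma 2 of Anonymous (2026), strong concavity gives $J_\lambda(z)-J_\lambda(y)\le\varepsilon\|z-y\|-\frac14\|z-y\|^2\le\varepsilon^2$. Apply Theorem 2. □

## 5 RELATED WORK

**Finite groups and their objectives.** The oracle, the reuse model and the binary rate are due to Anonymous (2026). The underlying polynomial principle appears in Kimpara et al. (2023) and, for binary rewards, Davis & Recht (2025). Mohri et al. (2026) obtain a $G^{-2}$ bias limit for a logarithmic target. Our bounds concern a class of interacting targets and track its dependence on $K$.

**Multivariate and symmetric approximation.** Newman & Shapiro (1964) track dimension in Jackson's theorem on balls and spheres. Bachmayr et al. (2021) are closest in their use of symmetry. They count symmetric polynomials through integer partitions, identify the change of regime when degree is quadratic in dimension, and derive rates for analytic-type targets. We use the same counts, for targets with two bounded derivatives. Our lower bounds adapt the packing argument of Lorentz (1960) and the sign counting of Warren (1968).

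**Sorted distributions and measurement.** The small number of count patterns also underlies profile maximum likelihood (Acharya et al., 2017). Lemma 1 is a localized form of the comparison between Wasserstein and Zolotarev distances in Rio (2009). Lemma 4 translates quantum gradient and multidimensional amplitude estimation (Jordan, 2005; van Apeldoorn, 2021) into polynomials. We combine it with multilevel Monte Carlo (Giles, 2008). The resulting rules are ordinary peer-count lookups.

## 6 DISCUSSION AND LIMITATIONS

Additional outcomes stop increasing the bounds near $K=G$ for general targets, and near $K=\sqrt G$ for symmetric ones.

These are statements about population updates with Euclidean curvature. The lookup coefficients can be very large, and we give no variance or running-time guarantee. The field in Corollary 1 need not be a gradient.

Three gaps remain. We do not remove the logarithms in Theorem 2. The universal constants in Theorem 1 are proved only in the stated range of $K$. Finally, its symmetric lower bound concerns symmetric rules, whereas the lower bounds of Theorem 2 apply to all rules and all $K$.

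## A GEOMETRY OF SORTED PROBABILITIES

We use the pointwise Jackson theorem of Telyakovskii (1966) and Gopengauz (1967). If $g$ and $\varphi'$ are 1-Lipschitz on $[0,1]$ and $n\ge1$, there are polynomials $\hat g,\hat\varphi$ of degree at most $n$ with

$$
|g(s)-\hat g(s)|\le C\sqrt s/n,\qquad|\varphi(s)-\hat\varphi(s)|\le Cs/n^2. \tag{1}
$$

Write $\varphi[p]=\sum_o\varphi(p_o)$. Let $\mathcal C_h$ consist of the functions on $[0,\infty)$ with $\varphi(0)=\varphi'(0)=0$, $|\varphi'|\le h$ and $\varphi'$ 1-Lipschitz. Vectors of different lengths are padded with zeros.

**Lemma 1.** *If probability vectors satisfy $\|p^\downarrow-z^\downarrow\|_\infty\le2h$, then some $\varphi\in\mathcal C_h$ has $\|p^\downarrow-z^\downarrow\|^2\le4(\varphi[p]-\varphi[z])$.*

*Proof.* Sort both vectors. The open sets $\Omega_+=\bigcup_o(z_o,p_o)$ and $\Omega_-=\bigcup_o(p_o,z_o)$ are disjoint, because $\#\{o:p_o>t\}-\#\{o:z_o>t\}$ is positive on the first and negative on the second. On $\Omega_\pm$, let $\varphi'$ be $\pm$ the smaller of $h$ and the distance to the complement of $\Omega_+\cup\Omega_-$. Elsewhere let $\varphi'=0$. With $\varphi(0)=0$, we have $\varphi\in\mathcal C_h$ and $\int_{z_o}^{p_o}\varphi'\ge(p_o-z_o)^2/4$ for each $o$. □

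**Lemma 2.** *Let $J\in\mathcal J_K$ be symmetric.*

*(a) For each $y\in\Delta$ there is a $\frac32$-Lipschitz $g_y:[0,1]\to\mathbb R$ with $\|(g_y(p_o))_o-\nabla J(p)\|\le3\|p^\downarrow-y^\downarrow\|$ for all $p\in\Delta$.*

*(b) If $p$ and $y$ have the same power sums up to degree $n$, then $|J(p)-J(y)|\le C/n^2$.*

*Proof.* The gradient is equivariant and $\frac32$-Lipschitz. Comparing $y$ with a transposition of $y$ gives $|\nabla J(y)_i-\nabla J(y)_j|\le\frac32|y_i-y_j|$. Hence $\nabla J(y)_o=g_y(y_o)$ for a $\frac32$-Lipschitz $g_y$. By equivariance we may sort $p$ and $y$, and (a) follows from the triangle inequality.

For (b), Equation 1 gives $|\varphi[p]-\varphi[y]|\le C/n^2$ whenever $\varphi'$ is $\frac32$-Lipschitz. Lemma 1 with $h=1$ then gives $\|p-y\|^2\le C/n^2$. Take $\varphi'=g_y$. Both $J(p)-J(y)$ and $\varphi[p]-\varphi[y]$ are within $\frac34\|p-y\|^2$ of $\langle\nabla J(y),p-y\rangle$. □

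**Lemma 3.** *For every integer $k\ge1$, the sorted vectors of $\Delta_K$ can be partitioned into at most $e^{Ck}$ cells of squared diameter at most $Ck^{-3}$.*

*Proof.* An integer $n$ has at most $e^{3\sqrt n}$ partitions. The numbers $\lfloor k^2p_o\rfloor$, $o\le k$, form a partition of an integer at most $k^2$. They therefore take at most $e^{Ck}$ joint values, and they determine the first $k$ coordinates to squared error $k^{-3}$.

Monotone sequences in $[0,1]^m$ are covered by at most $e^{C/\epsilon}$ balls of radius $\epsilon\sqrt m$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). For $j\ge0$, apply this with $m=k2^j$ and $\epsilon=2^{j/4}/k$ to the coordinates $m<o\le2m$, which are at most $1/m$. The logarithm of the number of balls is at most $Ck2^{-j/4}$, and their squared radius is $k^{-3}2^{-j/2}$. Sum over $j$. □

## B UPPER BOUNDS ON OPTIMUM LOSS

All losses are bounded by a universal constant, as is the error of the zero field. In upper bounds we may therefore assume that $G$ is large.

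### B.1 Polynomial kernels

A *kernel of degree $n$* is a family of probability laws $P_p=\sum_{|\alpha|\le n}p^\alpha\mu_\alpha$, $p\in\Delta$, where the $\mu_\alpha$ are finite signed measures. Expectations of bounded functions under $P_p$ are polynomials of degree at most $n$. We use only these expectations, so $P_p$ need not be samplable from $n$ rollouts.

Independent products add degrees. Post-processing, mixing independently of $p$, and merging labels do not increase degree.

For an integer $r\ge2$, let $Z_o$ be iid with density proportional to $(\sin(z/2r)/(z/2r))^{2r}$. They are symmetric and have finite variance. Bounding $|\sin u/u|$ above by $1/|u|$ for $|u|>2$, and below by $1-u^2/6$ for $|u|\le r^{-1/2}$, gives

$$
\Pr(|Z_o|>4r)\le3\cdot4^{-r}. \tag{2}
$$

**Lemma 4.** *Let $S$ be a set of labels, $\nu>0$ and $0<a\le1$. Let $Q$ be a complex polynomial with $|Q|\le1$ on $[0,1]$ and $|Q(s)-e^{i\nu s}|\le\eta$ on $[0,a]$. There is a kernel of degree $2\deg Q$ within total variation $2\eta$ of the law of $(p_o+Z_o/\nu)_{o\in S}$ whenever $\sum_{o\in S}p_o\le a$.*

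*Proof.* Take the $r$-fold convolution of the indicator of $[0,\nu/r]$, and let $u$ be its tensor power over $S$, normalized in $L^2$. Its unitary Fourier transform has squared modulus equal to the density of $Z/\nu$. Put

$$
u_p(\xi)=u(\xi)\,Q(\langle\xi,p_S\rangle/\nu).
$$

On the support of $u$, the argument of $Q$ lies in $[0,\sum_Sp_o]$. Thus $|\hat u_p|^2$ has mass at most one. It is a polynomial in $p$ of degree at most $2\deg Q$ with integrable coefficients. Assign the missing mass to a failure symbol.

When $\sum_Sp_o\le a$, Plancherel's theorem gives $\|\hat u_p-\hat u(\cdot-p_S)\|_2\le\eta$. The two densities then differ by at most $2\eta$ in $L^1$, and the missing mass is at most $2\eta$. □

### B.2 General targets

There is a kernel of degree at most $G-1$ with output $Y\in\Delta$ and

$$
\mathbb E_p\|Y-p\|^2\le C\min\{K,G\}/G^2. \tag{3}
$$

For $K>G$, use the empirical distribution of $G-1$ samples. For $K\le G$, put $m=\lfloor(G+1)/2\rfloor$ and $\nu=m/e^2$. The Taylor polynomial of $e^{i\nu s}$ of degree $m-1$ has error at most $\nu^m/m!\le e^{-m}$ on $[0,1]$. Divide it by $1+e^{-m}$ and apply Lemma 4 to all labels, with $r=2$ and $a=1$. Project the output onto $\Delta$, and output $\bar p$ on failure. This proves Equation 3.

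Now set

$$
f(p)=\mathbb E_p\nabla J(Y),\qquad\Phi_0(p)=\mathbb E_p[J(Y)+\langle\nabla J(Y),p-Y\rangle].
$$

Their degrees are at most $G-1$ and $G$. Both $\|f-\nabla J\|^2$ and $|\Phi_0-J|$ are at most $C\,\mathbb E_p\|Y-p\|^2$. With $T(p)=p-\bar p$, every surrogate maximizer has loss at most $2\max|\Phi_0-J|$. For symmetric $J$, average $f$ and $\Phi_0$ over permutations.

This proves the general upper bounds of both theorems, and the symmetric bounds of order $K/G^2$.

### B.3 Symmetric targets with $K>\sqrt G$

Put $n=\lfloor G/4\rfloor$ and $m=\lfloor\sqrt n\rfloor-1$. Let $V$ be the space of symmetric polynomials on $\Delta$ of degree at most $n$. The power sums $s_k(p)=\sum_op_o^k$, $2\le k\le K$, are algebraically independent on $\Delta$. Products of distinct members of $\{s_2,\dots,s_{m+1}\}$ lie in $V$, so $\dim V\ge2^m$.

**A codebook.** Lemma 3 gives at most $2^m$ cells of squared diameter at most $CG^{-3/2}$. From each cell choose a point $z_j$ with the smallest support.

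Let $p$ maximize $J_\lambda$. Take the point chosen from the cell of $p^\downarrow$, and arrange it in the order of $p$ to obtain $z$. Its support is contained in that of $p$, where the coordinates of $\nabla J_\lambda(p)$ are equal. Hence $\langle\nabla J_\lambda(p),z-p\rangle=0$, and

$$
J_\lambda(z)\ge\max J_\lambda-CG^{-3/2}. \tag{4}
$$

Move each $z_j$ by at most $G^{-2}$ within $\Delta$ so that the evaluations at the $z_j$ are linearly independent on $V$. This can be done inductively: some nonzero member of $V$ vanishes at the previous points, and it cannot vanish on an open set. Equation 4 persists with a larger $C$.

**The surrogate.** Choose $\ell_j\in V$ with $\ell_j(z_i)=\mathbf 1\{i=j\}$. Replacing $\ell_1$ by $1-\sum_{j>1}\ell_j$, assume $\sum_j\ell_j=1$. Define

$$
I=\sum_jJ(z_j)\ell_j,\qquad\Psi=\sum_j\ell_j^2\sum_{k=2}^n(s_k-s_k(z_j))^2 .
$$

Both are symmetric of degree at most $4n\le G$. The polynomial $\Psi$ is nonnegative and vanishes at every $z_j$.

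If $\Psi(p)=0$, choose $j$ with $\ell_j(p)\ne0$. Then $p$ shares its first $n$ power sums with $z_j$. Lemma 2(b) gives $I(p)=J(z_j)\le J(p)+C/n^2$. Thus $\Psi$ is bounded away from zero on the compact set $\{I\ge J+2C/n^2\}$, and for large $\beta$,

$$
\Phi_0:=I-\beta\Psi\le J+2C/n^2\quad\text{on }\Delta .
$$

Also $\Phi_0=J$ at every permutation of every $z_j$. Every maximizer $y$ of $\Phi_0+\langle\lambda,\cdot\rangle$ therefore satisfies $J_\lambda(y)\ge J_\lambda(z)-2C/n^2$. Equation 4 completes the upper bounds of Theorem 1. □

## C A MULTILEVEL CONSTRUCTION OF THE SYMMETRIC FIELD

**Proposition 1.** *For large $G$ and every $K$, there is a kernel of degree at most $G/2$ whose output $Y$ takes finitely many sorted values in $\Delta_K$ and satisfies $\mathbb E_p\|Y-p^\downarrow\|\le CG^{-3/4}\log^4G$.*

*Proof.* We analyze an ideal experiment and then emulate it by a kernel. For a large constant $C_1$, put

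$$
h=C_1\frac{\log^{9/2}G}{G},\qquad L=\lceil\tfrac12\log_2(1/h)\rceil,\qquad h_\ell=2^{-\ell}h.
$$

**Reducing the alphabet.** Assign the labels independently and uniformly to $B=G^2$ buckets, giving a distribution $p'$. Every $\varphi\in\mathcal C_1$ satisfies $|\varphi(s+t)-\varphi(s)-\varphi(t)|\le st$. Thus $|\varphi[p']-\varphi[p]|$ is at most the sum of $p_op_{o'}$ over colliding pairs. Lemma 1 gives $\mathbb E\|(p')^\downarrow-p^\downarrow\|^2\le2/B$. In the next three steps we condition on the assignment and write $p$ for $p'$.

**The ideal experiment.** A *reading of radius $\tau$* is $p_o+\tau Z_o/(4r)$, with $Z_o$ conditioned on $|Z_o|\le4r$. Its *thresholded value* $X$ equals the reading if that exceeds $2\tau$, and is zero otherwise. Then

$$
0\le X\le2p_o,\qquad|X-p_o|\le3\tau,
$$

and thresholding has no effect when $p_o>3\tau$.

For $0\le\ell\le L$, include each label in $S_\ell$ with probability $4^{-\ell}$. For $o\in S_\ell$, take a thresholded reading $X_o^\ell$ of radius $h_\ell$. If $\ell\ge1$, take a second one, $\tilde X_o^\ell$, of radius $h_{\ell-1}$. All choices are independent. For $\varphi\in\mathcal C_h$ define

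$$
F(\varphi)=\sum_o\varphi(X_o^0)+\sum_{\ell=1}^L4^\ell\sum_{o\in S_\ell}[\varphi(X_o^\ell)-\varphi(\tilde X_o^\ell)].
$$

**Bias.** The expectation telescopes to $\sum_o\mathbb E\varphi(X_o)$, where $X_o$ has radius $h_L$. If $p_o>3h_L$, the noise is centered, and the bias from $o$ is at most $h_L^2/2\le h_Lp_o$. Otherwise $|\varphi(t)|\le t^2/2$ bounds it by $\frac52p_o^2\le8h_Lp_o$. The total bias is at most $8h_L\le8h^{3/2}$.

**Fluctuation.** Write

$$
F(\varphi)-\varphi[p]=\sum_{o,\ell}\int\varphi'(t)W_{o,\ell}(t)\,dt .
$$

The random functions $W_{o,\ell}$ are independent. Each vanishes unless $o\in S_\ell$. In that case it is $\pm4^\ell$ times the indicator of an interval of length at most $9h_\ell$, contained in $[0,2p_o]\cap[p_o-3h,p_o+3h]$.

For $0\le j\le2/h$, let $I_j=[jh,(j+1)h]$. Use the Hilbert norm

$$
\|\psi\|_j^2=\psi(jh)^2+h\int_{I_j}(\psi')^2,
$$

restricted to $\psi(0)=0$ when $j=0$. For $t\in I_j$ we have $\psi(t)^2\le2\min\{1,t/h\}\|\psi\|_j^2$. For $\varphi\in\mathcal C_h$ we have $\|\varphi'\|_j\le\sqrt2h$.

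The functional $\psi\mapsto\int_{I_j}\psi W_{o,\ell}$ vanishes unless $p_o$ is within $3h$ of $I_j$. In that case its expected squared norm is at most

$$
C\,4^\ell h_\ell^2\min\{1,p_o/h\}\le\frac{Chp_o}{j+1}.
$$

Let $w_j$ be the total mass of those labels, so that $\sum_jw_j\le8$. Variances of independent Hilbert-valued variables add. Therefore, using Cauchy–Schwarz in the last step,

$$
\mathbb E\sup_{\varphi\in\mathcal C_h}|F(\varphi)-\mathbb EF(\varphi)|
\le Ch\sum_j\sqrt{\frac{(L+1)hw_j}{j+1}}\le Ch^{3/2}\log G .
$$

**Decoding.** Consider the $y\in\Delta_B$ that are coordinatewise within $h$ of the unthresholded level-zero readings. Choose, measurably, one that minimizes $\sup_{\mathcal C_h}|F(\varphi)-\varphi[y]|$. The vector $p'$ is a candidate, so $\|y^\downarrow-(p')^\downarrow\|_\infty\le2h$. Lemma 1 gives

$$
\|y^\downarrow-(p')^\downarrow\|^2\le8\sup_{\varphi\in\mathcal C_h}|F(\varphi)-\varphi[p']| .
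$$

Project $y^\downarrow$ onto the convex set of sorted vectors in $\Delta_K$. By the preceding bounds and Markov's inequality, with probability at least $0.9$ the result is within $\varepsilon=Ch^{3/4}\sqrt{\log G}$ of the original $p^\downarrow$.

**Emulation.** Put $\eta=1/(100(L+1))$, $r=\lceil2\log G\rceil$ and $a_\ell=\min\{1,4^{-\ell}/\eta\}$. The mass of $S_\ell$ exceeds $a_\ell$ with probability at most $\eta$.

For readings of radius $\tau\ge h_\ell$ on $S_\ell$, take $\nu=4r/\tau$. The even function $v\mapsto\exp(i\nu\min\{v^2,a_\ell\})$ is $2\nu\sqrt{a_\ell}$-Lipschitz on $[-1,1]$. Jackson's theorem approximates it within $\eta/2$ by an even polynomial of degree at most $C\nu\sqrt{a_\ell}/\eta$. Divide by $1+\eta/2$ and write the result as $Q(v^2)$. Lemma 4 then emulates these readings with degree at most $Cr\eta^{-3/2}/h$.

There are $2L+1$ sets of readings, so one run has degree at most $C\log^{7/2}G/h$. If a reading fails or no candidate exists, output $\bar p$. By Equation 2, the run differs from the ideal experiment in total variation by at most

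$$
L\eta+(2L+1)(2\eta+3B4^{-r})\le0.1 .
$$

**Repetition.** Make $C\log G$ independent runs. Select an output that is within $2\varepsilon$ of more than half the outputs, or $\bar p$ if there is none. By Hoeffding's inequality, the selection is within $3\varepsilon$ of $p^\downarrow$ with probability at least $1-1/G$. Round it to a finite $1/G$-net of the sorted vectors.

The total degree is at most $C\log^{9/2}G/h\le G/2$ when $C_1$ is large. Finally, $\varepsilon\le CG^{-3/4}\log^4G$. □

*Completion of the upper bounds in Theorem 2.* Approximate each $g_y$ of Lemma 2 by a polynomial $\hat g_y$ of degree at most $\lfloor G/2\rfloor-1$, using Equation 1. Since $\sum_op_o=1$, the vectors $(g_y(p_o))_o$ and $(\hat g_y(p_o))_o$ differ by at most $C/G$. Let $f(p)$ be the projection of $\mathbb E_p(\hat g_Y(p_o))_o$ onto $H$. It has degree at most $G-1$, and

$$
\|f(p)-\nabla J(p)\|\le3\,\mathbb E_p\|Y-p^\downarrow\|+C/G\le CG^{-3/4}\log^4G.\qquad\square
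$$

## D LOWER BOUNDS

Use the coordinate $x=p-\bar p$. Let $\Gamma$ be the trivial group in the general case and the full permutation group in the symmetric case. Let $N$ be the dimension of the linear space of pairs $(\Phi_0,T)$ of degree at most $G$, with $\Phi_0$ invariant and $T$ equivariant under $\Gamma$.

A *$\rho$-packing* consists of points $x_1,\dots,x_M\in\frac12(\Delta-\bar p)$ with norms $r_j\ge2\rho$, whose $\Gamma$-orbits are at least $4\rho$ apart. Given the separation, at most one point can violate the norm condition.

### D.1 Hard targets and packings

**Lemma 5.** *There is a universal $\gamma\in(0,1/16]$ with the following property. For every $\rho$-packing and $\sigma\in\{\pm1\}^M$, some $\Gamma$-invariant $J_\sigma\in\mathcal J_K$ satisfies*

$$
\nabla J_\sigma(x)=-(1-\sigma_j\gamma\rho/r_j)\,x\qquad\text{when }\|x-x_j\|<\rho/4 .
$$

*Proof.* A bounded 1-Lipschitz function on a Euclidean space is within $\epsilon$ of a smooth 1-Lipschitz function whose Hessian has norm at most $C/\epsilon$, independently of dimension (Lasry & Lions, 1986, followed by mollification). Apply this with $\epsilon=\rho/8$ to the distance from the orbit of $x_j$, capped at $2\rho$. Average over $\Gamma$ and compose with a scalar cutoff.

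This gives an invariant $\chi_j\in[0,1]$ that equals one within $\rho/4$ of the orbit and zero beyond $\rho$. It satisfies $\|\nabla\chi_j\|\le C/\rho$ and $\|\nabla^2\chi_j\|\le C/\rho^2$. The supports are disjoint and avoid the origin. Put

$$
J_\sigma(x)=-\tfrac12\|x\|^2+\gamma\rho\sum_j\sigma_j\chi_j(x)\,\frac{\|x\|^2-r_j^2}{2r_j}.
$$

On the support of $\chi_j$, the fraction and its first two derivatives are bounded by $C\rho$, $C$ and $C/\rho$. The perturbation therefore has Hessian norm at most $C\gamma$, which is at most $1/2$ for small $\gamma$. □

**Lemma 6.** *Let $\kappa=1$ or $\kappa=C_0K\log(2G)$, for a fixed universal $C_0\ge1$. There is a $\rho$-packing with $M>\kappa N$ and*

$$
\rho^2\ge c\begin{cases}
\kappa^{-2/(K-1)}\min\{K,G\}/G^2&\text{in the general case},\\
\kappa^{-2/(K-1)}K/G^2&\text{in the symmetric case},\ K\le\sqrt G,\\
(\sqrt G+\log\kappa)^{-3}&\text{in the symmetric case},\ K>\sqrt G .
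\end{cases}
$$

*Proof.* For $2\le k\le K$, the simplex $\Delta_k$ has volume at least $k^{-(k-1)}$. A ball of radius $\epsilon$ in its affine hull has volume at most $(C\epsilon/\sqrt k)^{k-1}$. Take a maximal set with $8\rho$-separated orbits, pad with zeros, and shrink halfway toward $\bar p$. Padding preserves distances between sorted vectors, and $k!\le k^{k-1}$. We obtain

$$
M+1\ge\Big(\frac c{\rho\sqrt k}\Big)^{k-1}\ \text{(general)},\qquad
M+1\ge\Big(\frac c{\rho k^{3/2}}\Big)^{k-1}\ \text{(symmetric)}. \tag{5}
$$

**General case.** Put $d=K-1$, so that $N=K\binom{G+d}d$. Let $C_2$ be a large constant. If $K\le C_2G$, then $N\le(CG/K)^d$. Use Equation 5 with $k=K$ and $\rho=c\kappa^{-1/d}\sqrt K/G$.

If $K>C_2G$, then $\kappa N\le C_0K^3(2eK/G)^G\le(CK/G)^{3G}$, with $C$ independent of $C_2$. Form $m=16G$ disjoint blocks of $q=\lfloor K/m\rfloor\ge16$ labels. Greedy selection gives at least $q^m/(2^mq^{m/2})\ge q^{4G}$ words in $[q]^m$ at pairwise Hamming distance at least $m/2$. For each word, place mass $1/m$ on its selected label in each block. These distributions are at least $m^{-1/2}$ apart. Shrinking them gives $\rho=1/(8\sqrt m)$, and $M>\kappa N$ for large $C_2$.

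**Symmetric case.** The invariants of degree at most $G$ have dimension

$$
s=\#\Big\{(n_2,\dots,n_K)\in\mathbb Z_{\ge0}^{d}:\sum_iin_i\le G\Big\}\le\min\Big\{\frac{(G+K^2)^d}{d!\,K!},\ e^{3\sqrt G}\Big\}.
$$

The first bound compares unit cubes with a simplex. The second pads a partition with ones.

An equivariant map is determined by its first component, which is a polynomial in the first coordinate with symmetric coefficients. Powers of that coordinate of order $K$ or more reduce through $\prod_o(t-p_o)$ without increasing degree. Hence $N\le(1+\min\{K,G+1\})s$.

If $K\le\sqrt G$, then $N\le(CG/K^2)^d$. Use Equation 5 with $k=K$ and $\rho=c\kappa^{-1/d}\sqrt K/G$.

If $K>\sqrt G$, take $k=\min\{K,\lceil\sqrt G+\log\kappa\rceil\}$. Since $\log\kappa\le CK$, we have $\kappa N+1\le C^{k-1}$. Use Equation 5 with $\rho=ck^{-3/2}$. □

### D.2 Field error

Take $\kappa=1$. Since $M>N$, there are numbers $b_j$, not all zero, with $\sum_jb_j\langle f(x_j),x_j/r_j\rangle=0$ for every equivariant representable $f$. This includes $f(x)=x$. Choose $\sigma_j$ with $\sigma_jb_j=|b_j|$. For every such $f$,

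$$
\sum_jb_j\langle\nabla J_\sigma(x_j)-f(x_j),x_j/r_j\rangle=\gamma\rho\sum_j|b_j| .
$$

The uniform error is therefore at least $\gamma\rho$. Lemma 6 gives both lower bounds of Theorem 2. □

### D.3 Optimum loss

**Lemma 7.** *For $j\le M$, let $\phi_{j,a}$ be a polynomial on $\Delta$ of degree at most $G$, linear in $a\in\mathbb R^N$. Let a hyperplane cut $\Delta$ into nonempty closed pieces $D_j^\pm$, and put $m_j^\pm(a)=\max_{D_j^\pm}\phi_{j,a}$. If all $2^M$ strict sign patterns of $(m_j^+-m_j^-)_j$ occur, then $M\le C_0NK\log(2G)$.*

*Proof.* Fix $j$. Each maximum is a critical value on the affine hull of a face of $D_j^+$ or $D_j^-$. There are at most $2^{K+2}$ such faces. For each, consider the complex variety of triples $(a,y,t)$ in which $y$ is critical on that affine hull and $t=\phi_{j,a}(y)$. It is defined by at most $K$ equations of degree at most $G+1$.

A complex polynomial has finitely many critical values, so the projection to $(a,t)$ has dimension at most $N$. We use three degree facts from Heintz (1983): Bézout's inequality, that projection does not increase degree, and that a proper variety of degree $E$ lies in a hypersurface of degree at most $E$. They give a nonzero polynomial of degree at most $(G+1)^K$ that vanishes on the projection.

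Take a nonzero real or imaginary part, multiply over faces, and remove repeated factors. The result is a square-free real polynomial $P_j(a,t)$ of degree at most $(2G)^{CK}$, with $P_j(a,m_j^\pm(a))=0$ for all real $a$.

The resultant $Q_j(a)=\operatorname{Res}_t(P_j,\partial_tP_j)$ is a nonzero polynomial of degree at most $(2G)^{CK}$. Where $Q_j\ne0$, the roots in $t$ are simple. By the implicit function theorem, the set where the continuous roots $m_j^+$ and $m_j^-$ coincide is open and closed there. Hence $\operatorname{sign}(m_j^+-m_j^-)$ is constant on each component of $\{Q_j\ne0\}$.

Each strict pattern holds on an open set, and thus on a component of $\{\prod_jQ_j\ne0\}$. The complement of a degree-$E$ hypersurface in $\mathbb R^N$ has at most $(2E+2)^{N+1}$ components (Milnor, 1964). Therefore

$$
M\le(N+1)\big(\log_2M+CK\log(2G)\big).
$$

Since $N\le K(G+1)^K$, the claim follows. □

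Take $\kappa=C_0K\log(2G)$ and the packing of Lemma 6. Suppose the risk is below $\gamma^2\rho^2/36$, and fix a surrogate achieving this for each $J_\sigma$.

At $\lambda=x_j$, the true optimum is $x_j/(1-\sigma_j\gamma\rho/r_j)$. Indeed, this point lies in $\Delta-\bar p$ and within $\rho/8$ of $x_j$, so Lemma 5 applies. It lies on side $\sigma_j$ of the hyperplane $\langle x-x_j,x_j\rangle=0$, at distance at least $\gamma\rho/2$. For all nearby weights the distance is at least $\gamma\rho/3$.

Each surrogate has a unique maximizer for almost every $\lambda$. To see this, note that $\lambda\mapsto\max\Phi_\lambda$ is convex. Wherever it is differentiable, all maximizers share one value of $T$, and positive response makes $T$ injective.

Choose $\lambda_j$ near $x_j$ at which all $2^M$ surrogates have unique maximizers. By strong concavity, each maximizer is less than $\gamma\rho/3$ from the true optimum, so it lies strictly on side $\sigma_j$. The functions $\Phi_{\lambda_j}$ thus realize all $2^M$ patterns of Lemma 7, contradicting $M>\kappa N$.

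The risk is therefore at least $\gamma^2\rho^2/36$. If $K\ge\log\log(2G)$, then $\kappa^{1/(K-1)}\le C$. If $K\le e^{\sqrt G}$, then $\log\kappa\le C\sqrt G$. This proves the lower bounds of Theorem 1 with universal constants.

### D.4 A fixed number of outcomes

Constants in this subsection may depend on $K$. For small $\rho>0$, the symmetric target

$$
J(x)=-\tfrac12\|x\|^2+\tfrac1{12}\rho^2\sin(\|x\|^2/\rho)
$$

belongs to $\mathcal J_K$. Fix a closed ball $\mathcal B$ in the interior of $\Delta-\bar p$ that avoids the origin. If $x\in\mathcal B$ and $\cos(\|x\|^2/\rho)=\pm1$, then $x$ is the true optimum at $\lambda=(1\mp\rho/6)x$.

Suppose a surrogate has loss below $c_K\rho^2$ at every weight, with $c_K$ small. At this $\lambda$ it has an interior maximizer $y$ within $2\sqrt{c_K}\rho$ of $x$, and $\langle y-\lambda,y\rangle$ has sign $\pm$. Stationarity gives $\lambda=-DT(y)^{-\top}\nabla\Phi_0(y)$. Positive response gives $\det DT>0$. Hence the polynomial

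$$
P(y)=\det DT(y)\,\|y\|^2+\langle\operatorname{adj}(DT(y))^\top\nabla\Phi_0(y),y\rangle,
$$

of degree at most $KG$, also has sign $\pm$ at $y$.

Both values of the cosine occur within $C_K\rho$ of every point of the concentric half-size ball. The $C_K\rho$-neighborhood of $\{P=0\}$ therefore covers that ball.

The $\epsilon$-neighborhood of a degree-$E$ hypersurface in $\mathbb R^d$ meets a unit ball in volume at most $C_d\sum_{i=1}^d(E\epsilon)^i$ (Wongkew, 1993). Consequently $\rho\ge c_K'/G$. Choosing $\rho$ to be a smaller constant multiple of $1/G$ gives a contradiction. Both risks are thus at least a positive $K$-dependent multiple of $G^{-2}$, which completes the proof of Theorem 1. □
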